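\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\im}{\mathrm{i}}

\title{Competence, proportionality, and the Borda score in social ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A social ranking solution orders individuals from a ranking of their coalitions. The Borda solutions also give each individual a number, and this article asks whether that number measures competence. We assume that every coalition is observed equally often, under the same list of additive shocks, and is ranked by the total competence of its members plus the shock. Borda scores are centered, and tied coalitions receive their average rank. We prove three bounds, none of which grows beyond a fixed limit with the population. First, if one individual is $r\geq1$ times as competent as another, the ratio of their scores lies between $(3r+1)/(2r+2)$ and $5r/2$. Second, without shocks, the score vector and the competence vector make an angle of less than $30^\circ$. Third, uniformly over all shocks, this angle is at most $(1/\sqrt3+o(1))\tau$ radians as $\tau\to0$, where $\tau$ is the largest competence divided by the Euclidean norm of the competences. The constants $5/2$, $30^\circ$, and $1/\sqrt3$ are best possible. No method that sees only the ranking can bring the last two below $22.5^\circ$ and $1/2$.
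\end{abstract}

\section{Introduction}

A coach who compares line-ups, or a committee that compares joint papers, learns something about individuals from the standing of groups. The theory of \emph{social ranking} \citep{MO} studies how to turn such comparisons into an order of the individuals. Often, however, the evaluator would also like to know by how much one individual surpasses another.

Most work on social ranking is axiomatic; recent examples are \citet{SAM} and \citet{Suzuki}. \citet{SMR} define four Borda-type solutions. They show that the four agree on linear rankings in which the individuals appear equally often, characterize one of them, and relate three of them to the Banzhaf value of a game built from ranks. They remark that this Banzhaf value might serve as an index of intensity, but do not pursue the point. In another direction, \citet{Ravier} generate coalitional rankings from a hidden order of the individuals and study which solutions recover that order.

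We ask whether the Borda score recovers hidden \emph{magnitudes}. Suppose that individual $x$ has competence $w_x>0$. In each of several rounds, every coalition performs at a level equal to the total competence of its members plus a shock attached to the round. The evaluator sees only the pooled ranking of these performances. Let $b_x$ be the centered Borda score of $x$, with average ranks for ties. On linear rankings, $b_x$ is a multiple of the Banzhaf value just mentioned and an affine function of the distance of $x$ from unanimity. How far can $b$ be from a multiple of $w$?

It is not obvious that there is any bound, since ranks can stretch tiny differences in performance and compress large ones. Our answer has three parts. Let $\theta$ be the angle between $b$ and $w$, and let $\tau=\max_xw_x/\|w\|$.
\begin{enumerate}
\item[(i)] For any shocks, $w_x/w_y=r\geq1$ implies $\frac{3r+1}{2r+2}\leq b_x/b_y\leq\frac52r$ (Theorem~\ref{thm:ratio}).
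\item[(ii)] Without shocks, $\theta<30^\circ$. We find the exact worst case for each population size (Theorem~\ref{thm:thirty}).
\item[(iii)] For any shocks, $\tan\theta\leq C\tau$ with an absolute constant $C$, and $\tan\theta\leq(1/\sqrt3+o(1))\tau$ as $\tau\to0$ (Theorem~\ref{thm:limit}).
\end{enumerate}
By (iii), when $\tau$ is small, a suitable multiple of $b$ differs from $w$ by a vector of Euclidean length below $0.58\max_xw_x$. The error over the whole population is thus smaller than the competence of its strongest member. The constants $5/2$, $30^\circ$, and $1/\sqrt3$ are sharp, and the last is within a factor $2/\sqrt3<1.16$ of what any ordinal method can guarantee.

The closest earlier results concern weighted voting games, which may be viewed as coalitional rankings with two classes. Penrose's limit theorem asserts that Banzhaf power becomes proportional to weight in large games, but it needs conditions on the weights and the quota \citep{LM,KurzB}. A ratio bound such as (i) is impossible there, because a voter of positive weight can be a null player. For small $\tau$, the Banzhaf vector of a weighted game is known to be near a multiple of $w$, with an additive error that is a power of $\tau$ \citep{OS,BDSV}. \citet{GW} give additive bounds of a similar kind for regression with an unknown link function. Such bounds do not yield (iii), because shocks can make $b$ itself arbitrarily small. Our proof of (i) builds on the 123 theorem of \citet{AY}. The short proof of (ii) follows the use of Khintchine's inequality for threshold functions by \citet{GL}.

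Section~\ref{sec:model} describes the model, and Section~\ref{sec:prelim} expresses the Borda score in probabilistic terms. Section~\ref{sec:main} proves the three bounds and their sharpness. Section~\ref{sec:discussion} considers other methods and the role of ties, and Section~\ref{sec:conclusion} concludes.

\section{Model}\label{sec:model}

\subsection{Basic model}

We use the framework of \citet{SMR}. Let $X$ be a set of $n\geq2$ individuals. A \emph{coalitional ranking} is a finite list of nonempty multisets of subsets of $X$, called \emph{classes} and ordered from best to worst. We call each copy of a coalition an \emph{entry}. The ranking is \emph{linear} if every class has one entry.

There are three ways to give Borda points to an entry: (B1) the number of classes below it, (B2) the number of entries below it, and (B3) the number of entries below it minus the number above it. For $t\in\{1,2,3\}$, let $v^{Bt}(S)$ be the total points of the copies of $S$. The Borda score of $x$ and the Banzhaf value of $x$ are
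\[
s^{Bt}(x)=\sum_{S\ni x}v^{Bt}(S),\qquad
\beta_x(v^{Bt})=2^{1-n}\sum_{S\not\ni x}\bigl(v^{Bt}(S\cup\{x\})-v^{Bt}(S)\bigr).
\]
The \emph{inversion number} $i(x)$ counts the pairs of entries in which the lower entry contains $x$ and the higher one does not. In a linear ranking, it is the least number of adjacent swaps that puts all entries containing $x$ on top.

\subsection{Additive rankings and the Borda index}

\begin{definition}
Let $w\in(0,\infty)^X$ be a vector of \emph{competences}, and let $z_1,\dots,z_p\in\mathbb R$ be \emph{shocks}, not necessarily distinct. The \emph{additive ranking} that they generate has one entry for each $S\subseteq X$ and each $j\in\{1,\dots,p\}$. Entries are ordered by their performance $\sum_{x\in S}w_x+z_j$, and entries of equal performance form a class. The ranking is \emph{shock-free} if $p=1$.
\end{definition}

The ranking has $N=p2^n$ entries. It does not change if performances are recorded on an unknown strictly increasing scale.

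\begin{definition}
The \emph{Borda index} of an additive ranking is the vector $b$ with $b_x=4s^{B3}(x)/N^2$. We write $\theta$ for the angle between $b$ and $w$, and $\tau=\max_xw_x/\|w\|$, where $\|\cdot\|$ is the Euclidean norm.
\end{definition}

\begin{example}
Let individuals A, B, and C have competences $(6,4,3)$. The shock-free ranking is
\[
\mathrm{ABC}\succ\mathrm{AB}\succ\mathrm{AC}\succ\mathrm{BC}\succ\mathrm A\succ\mathrm B\succ\mathrm C\succ\emptyset .
\]
Here $s^{B1}=(21,19,17)$, the inversion numbers are $(1,3,5)$, and $b=(7,5,3)/8$. The angle $\theta$ is about $3.8^\circ$.
\end{example}

\section{Preliminary results on the Borda index}\label{sec:prelim}

\subsection{Equivalent expressions}

On linear rankings, all the scores above lead to the same index.

\begin{proposition}
In every additive ranking, $\beta_x(v^{B3})=2^{-n}N^2b_x$. If the ranking is linear, then $\beta_x(v^{B1})=\beta_x(v^{B2})=\frac12\beta_x(v^{B3})$ and
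\[
b_x=\frac8{N^2}\Bigl(s^{B1}(x)-\frac{N(N-1)}4\Bigr)=1-\frac{8\,i(x)}{N^2}.
\]
\end{proposition}

\begin{proof}
The B3 points sum to zero, so $\beta_x(v^{B3})=2^{2-n}s^{B3}(x)$. In a linear ranking, $v^{B1}=v^{B2}$ and $v^{B3}=2v^{B1}-p(N-1)$. Moreover, comparisons between two entries containing $x$ cancel in $s^{B3}(x)$, which leaves $s^{B3}(x)=N^2/4-2i(x)$.
\end{proof}

Throughout, a prime on a random variable denotes an independent copy, and $\sgn0=0$. Let $(A,Y)$ be a pair of random variables taking finitely many values, and let $F_Y(t)=\Prob(Y<t)+\frac12\Prob(Y=t)$. Then
\begin{equation}\label{eq:mid}
\begin{aligned}
\Cov(A,F_Y(Y))&=\tfrac14\E[(A-A')\sgn(Y-Y')],\\
\Var F_Y(Y)&=\tfrac1{12}\Bigl(1-\sum_t\Prob(Y=t)^3\Bigr).
\end{aligned}
\end{equation}
The first identity follows from $2F_Y(t)-1=\E\sgn(t-Y')$. For the second, cut $[0,1]$ into consecutive intervals of lengths $\Prob(Y=t)$. The variable $F_Y(Y)$ is distributed as the midpoint of the interval containing a uniform point.

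Now draw an entry of an additive ranking uniformly at random. Let $\xi\in\{0,1\}^X$ be the indicator of its coalition, $\zeta$ its shock, and $T=w\cdot\xi+\zeta$ its performance. Put
\[
\eta=\xi-\xi',\qquad Z=T-T',\qquad Z_x=Z-w_x\eta_x .
\]
The $\eta_x$ are independent and take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The variable $Z_x$ is symmetric and independent of $\eta_x$. Since $s^{B3}(x)=N^2\E[\xi_x\sgn Z]$, we obtain
\begin{equation}\label{eq:b}
b_x=2\E[\eta_x\sgn Z]=\E\sgn(w_x+Z_x)=8\Cov(\xi_x,F_T(T)).
\end{equation}
In particular, $b_x\geq\Prob(|Z_x|<w_x)\geq\Prob(Z_x=0)>0$, and $\theta$ is acute.

\subsection{Three inequalities}

We use two published results. \citet{AY} show that for independent, identically distributed real variables $Y,Y'$ and $t,h>0$,
\begin{equation}\label{eq:AY}
\Prob(|Y-Y'|\leq t)\leq(2\lceil t/h\rceil-1)\,\Prob(|Y-Y'|\leq h).
\end{equation}
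\citet{Szarek} shows that for independent uniform signs $\epsilon_j$ and real numbers $a_j$,
\begin{equation}\label{eq:Sz}
\E\Bigl|\sum_ja_j\epsilon_j\Bigr|\geq\Bigl(\frac12\sum_ja_j^2\Bigr)^{1/2}.
\end{equation}
The third inequality is elementary.

\begin{lemma}\label{lem:trig}
For every real $t\neq0$, we have $\dfrac{2\sin t}t\leq\dfrac54+\cos t-\dfrac14\cos\dfrac{3t}2$.
\end{lemma}

\begin{proof}
Let $a=|t|/2$, $c=\cos a$, and $u=(\sin a)/a$. The right side minus the left side equals
\[
D=\tfrac14+\tfrac34c+2c^2-c^3-2cu .
\]
The function $a-3\sin a/(2+\cos a)$ vanishes at $0$ and has derivative $(1-c)^2/(2+c)^2$. Hence $u\leq(2+c)/3$. If $c\geq0$, this gives $D\geq(1-c)(c^2-\frac c3+\frac14)\geq0$. If $c<0$, we use $u\geq-1/\pi$ and $\frac14+2c^2\geq\sqrt2|c|$ to get $D\geq(\sqrt2-\frac34-\frac2\pi)|c|\geq0$.
\end{proof}

We write $\widehat f(s)=\int f(t)e^{-\im st}\,dt$. The tent function $\Lambda(t)=\max\{0,1-|t|\}$ has the nonnegative, integrable transform $\widehat\Lambda(s)=4\sin^2(s/2)/s^2$.

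\section{Main results}\label{sec:main}

\subsection{Comparing two individuals}

Our first theorem limits how much the Borda index can conceal or exaggerate an advantage, whatever the shocks and the other individuals may be.

\begin{theorem}\label{thm:ratio}
In every additive ranking, if $r=w_x/w_y\geq1$, then
\[
\frac{3r+1}{2r+2}\leq\frac{b_x}{b_y}\leq\frac52\,r .
\]
\end{theorem}

\begin{proof}
Let $x\neq y$ and $V=Z-w_x\eta_x-w_y\eta_y$. This is a difference of two independent, identically distributed variables. The function $G(t)=\E\sgn(t+V)$ is odd and nondecreasing, and $G(t)=\frac12\Prob(|V|<t)+\frac12\Prob(|V|\leq t)$ for $t>0$. By \eqref{eq:b},
\begin{equation}\label{eq:pair}
\begin{aligned}
4b_x&=2G(w_x)+G(w_x+w_y)+G(w_x-w_y),\\
4b_y&=2G(w_y)+G(w_x+w_y)-G(w_x-w_y).
\end{aligned}
\end{equation}
Applying \eqref{eq:AY} to $(ct,ch)$ and letting $c\uparrow1$ gives its analogue for open intervals. Therefore
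\begin{equation}\label{eq:G}
G(t)\leq(2\lceil t/h\rceil-1)G(h)\leq(2t/h+1)G(h)\qquad(t,h>0).
\end{equation}
Rescale competences and shocks so that $w_y=1$ and $w_x=r$. The case $r=1$ is immediate from \eqref{eq:pair}, so assume $r>1$.

Step 1: the lower bound. By \eqref{eq:pair}, $4(b_x-b_y)\geq2G(r-1)$. By \eqref{eq:G} with $h=r-1$,
\[
4b_y\leq\Bigl(\frac4{r-1}+2+\frac{2(r+1)}{r-1}\Bigr)G(r-1)=\frac{4(r+1)}{r-1}\,G(r-1).
\]
Hence $b_x/b_y-1\geq(r-1)/(2r+2)$, as required.

Step 2: the upper bound for $r\leq2$. Here $G(r-1)\leq G(1)$, and $G(r)\leq3G(1)$ by \eqref{eq:G}. Thus
\[
10b_y-4b_x=5G(1)+\tfrac32G(r+1)-\tfrac72G(r-1)-2G(r)\geq\tfrac32G(1)-\tfrac12G(r)\geq0 .
\]

Step 3: the upper bound for $r>2$. Let $\rho(t)=\E\Lambda(V-t)$. This function is even and nonnegative. Its Fourier transform is $\widehat\Lambda(s)\E\cos(sV)$, which is nonnegative and integrable. Multiply the inequality of Lemma~\ref{lem:trig} at $t=rs$ by $\widehat\rho(s)/(2\pi)$ and integrate. Fourier inversion gives
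\[
\frac1r\int_{-r}^r\rho(t)\,dt\leq\tfrac54\rho(0)+\rho(r)-\tfrac14\rho(3r/2)\leq\tfrac54\rho(0)+\rho(r).
\]
Put $J(d)=\int_{-r}^r\Lambda(d-t)\,dt$. Since $2\rho(r)=\E\Lambda(|V|-r)$, we have shown that
\begin{equation}\label{eq:smooth}
4\E J(|V|)\leq\E\bigl[5r\Lambda(|V|)+2r\Lambda(|V|-r)\bigr].
\end{equation}
By \eqref{eq:pair}, $4b_x=\E f_x(|V|)$ and $4b_y=\E f_y(|V|)$, where
\[
f_x(d)=2\cdot\mathbf 1_{d<r}+\mathbf 1_{d<r+1}+\mathbf 1_{d<r-1},\qquad
f_y(d)=2\cdot\mathbf 1_{d<1}+\mathbf 1_{|d-r|<1},
\]
except that at a jump each function takes the average of its one-sided limits. We have $J=1$ on $[0,r-1]$, $J\geq\frac12$ on $[0,r]$, and $J\geq0$ everywhere. So, away from the jumps, $f_x(d)-4J(d)\leq\mathbf 1_{|d-r|<1}$, and
\begin{align*}
f_x(d)-4J(d)+5r\Lambda(d)+2r\Lambda(d-r)
&\leq5r\,\mathbf 1_{d<1}+(2r+1)\mathbf 1_{|d-r|<1}\\
&\leq\tfrac52r\,f_y(d).
\end{align*}
The inequality between the first and last expressions extends to the jumps by averaging. Taking expectations and using \eqref{eq:smooth} yields $b_x\leq\frac52rb_y$.
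\end{proof}

\subsection{The whole population without shocks}

\begin{theorem}\label{thm:thirty}
In every shock-free additive ranking,
\[
\tan\theta\leq\sqrt{(1-4^{1-n})/3}.
\]
In particular, $\theta<30^\circ$.
\end{theorem}

\begin{proof}
Here $Z=w\cdot\eta$, so \eqref{eq:b} gives $w\cdot b=\E|2Z|$. The variable $2Z$ is a sum of $2n$ independent uniform signs, in which each $w_x$ appears twice as a coefficient. By \eqref{eq:Sz}, $w\cdot b\geq\|w\|$.

Next, the variables $2\xi_x-1$ are orthonormal with mean zero, and $b_x=4\Cov(2\xi_x-1,F_T(T))$. Each value of $T$ has probability at least $2^{-n}$. Bessel's inequality and \eqref{eq:mid} therefore give
\[
\|b\|^2\leq16\Var F_T(T)\leq\tfrac43(1-4^{-n}).
\]
Thus $1+\tan^2\theta=\|b\|^2\|w\|^2/(w\cdot b)^2\leq\frac43(1-4^{-n})$.
\end{proof}

\subsection{The whole population with arbitrary shocks}

Widely spread shocks make $b$ small, so the inequality $w\cdot b\geq\|w\|$ is lost. The next theorem shows that the error shrinks together with $b$.

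\begin{theorem}\label{thm:limit}
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$, there is $\tau_0>0$ such that every additive ranking with $\tau\leq\tau_0$ satisfies $\tan\theta\leq(1/\sqrt3+\varepsilon)\tau$.
\item[(ii)] There is an absolute constant $C$ such that every additive ranking satisfies $\tan\theta\leq C\tau$.
\end{enumerate}
\end{theorem}

We will split the sign function in \eqref{eq:b} into a smooth part and a local part. The smooth part contributes almost exactly a multiple of $w$. The local part is bounded by comparing ranks with performances inside a moving window.

Rescale so that $\max_xw_x=1$, and let $\sigma=\|w\|=1/\tau\geq1$. The letter $C$ denotes constants that do not depend on $n$, $w$, or the shocks. Define
\begin{gather*}
\nu(s)=|\E e^{\im s\zeta}|^2,\qquad q(s)=\sum_x\sin^2(w_xs/2),\qquad\psi(s)=\nu(s)e^{-q(s)/2},\\
\varphi(s)=\E e^{\im sZ}=\nu(s)\prod_x\cos^2(w_xs/2),\qquad Q=\frac1{2\pi}\int_{-\pi}^\pi\varphi(s)\,ds>0 .
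\end{gather*}
Let $\varphi_x(s)=\E e^{\im sZ_x}$, which is the same product without the factor for $x$. Let $\Phi(s)=2\E[\eta\sin(sZ)]$, the vector with coordinates $\sin(w_xs)\varphi_x(s)$. We have $\varphi_x\leq\nu e^{1-q}$, $\sum_x\sin^2(w_xs)\leq4q(s)$, and $|\sin a-a\cos^2(a/2)|\leq|a|^3$. These give
\begin{equation}\label{eq:point}
\begin{gathered}
0\leq\varphi\leq\varphi_x\leq C\psi,\qquad\varphi_x\leq\varphi+Cs^2\psi,\\
\|\Phi\|\leq C\psi,\qquad\|\Phi-s\varphi\,w\|\leq C\sigma|s|^3\psi .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:freq}
We have
\begin{gather*}
\int_{|s|\leq\pi}s^2\psi(s)\,ds\leq\frac{CQ}{\sigma^2},\qquad
\int_{|s|>\pi}\frac{\psi(s)}{s^2}\,ds\leq CQ,\\
\frac1{2\pi}\int_{|s|>\pi}\frac{\varphi(s)}{s^2}\,ds\leq\Bigl(\frac1{12}+\frac C\sigma\Bigr)Q .
\end{gather*}
\end{lemma}

\begin{proof}
We begin with a classical argument for positive definite functions, which goes back to Wiener. Let $\chi(s)=\E e^{\im sY}$ be a nonnegative characteristic function. For $h>0$ and $a\in\mathbb R$,
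\begin{equation}\label{eq:tent}
\int\Lambda\Bigl(\frac{s-a}h\Bigr)\chi(s)\,ds=h\,\E\bigl[\widehat\Lambda(hY)\cos(aY)\bigr]\leq\int\Lambda\Bigl(\frac sh\Bigr)\chi(s)\,ds .
\end{equation}
Consequently,
\begin{equation}\label{eq:interval}
\int_I\chi\leq2\int_{-h}^h\chi\qquad\text{for every interval $I$ of length $h$.}
\end{equation}
This applies to $\nu$ and $\varphi$. It also applies to $\psi$, because $e^{-q/2}=\exp\bigl(\frac14\sum_x(\cos(w_xs)-1)\bigr)$ is the characteristic function of a compound Poisson variable.

For $|s|\leq1/\sigma$, we have $\varphi\geq(1-q)\nu\geq\frac34\nu$. By \eqref{eq:interval}, the integral of $\nu$ over any interval of length $1/\sigma$ is at most $CQ$. Let $d(s)$ be the distance from $s$ to $2\pi\mathbb Z$. For $|s|\leq2\pi$, concavity of the sine on $[0,\pi]$ gives
\[
q(s)\geq\sigma^2\sin^2(s/2)\geq(\sigma d(s)/\pi)^2 .
\]
The part of $[-2\pi,2\pi]$ where $j\leq\sigma d(s)<j+1$ is covered by four intervals of length $1/\sigma$. So, for $k=0,1,2$,
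\begin{equation}\label{eq:moments}
\int_{-2\pi}^{2\pi}d(s)^k\psi(s)\,ds\leq CQ\sum_{j\geq0}\Bigl(\frac{j+1}\sigma\Bigr)^ke^{-j^2/(2\pi^2)}\leq\frac{CQ}{\sigma^k}.
\end{equation}
The case $k=2$ proves the first claim. The case $k=0$ and \eqref{eq:interval} show that $\int_I\psi\leq CQ$ for every interval of length $\pi$, which proves the second.

For the third claim, let $\Lambda_j(s)=\Lambda(s/(2\pi)-j)$. For $|s|\geq\pi$,
\[
\frac1{s^2}\leq\Lambda_0(s)+\sum_{j\neq0}\frac{\Lambda_j(s)}{(2\pi j)^2}.
\]
Indeed, this holds at $|s|=\pi,2\pi,4\pi,6\pi,\dots$, and between consecutive points the left side is convex and the right side is affine. On $\pi\leq|s|\leq2\pi$, we have $\Lambda_0=d/(2\pi)$. Hence $\int_{|s|>\pi}\Lambda_0\varphi\leq CQ/\sigma$ by \eqref{eq:moments}. By \eqref{eq:tent},
\[
\int\Lambda_j\varphi\leq\int\Lambda_0\varphi\leq2\pi Q+CQ/\sigma .
\]
The claim follows from $\sum_{j\neq0}(2\pi j)^{-2}=1/12$.
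\end{proof}

We now introduce the window. Let $\omega$ be a smooth probability density with compact support, and let $\Omega$ be its distribution function. For $j=0,1,2$, put
\[
K_j(t)=\int\omega(a)\,\omega(a+t)\bigl(\Omega(a+t)-\Omega(a)\bigr)^j\,da .
\]
These functions are smooth and compactly supported. The functions $K_0$ and $K_2$ are even, and $K_1$ is odd. Define
\[
\kappa(t)=\sgn(t)K_0(t)-2K_1(t),\qquad H(t)=K_2(t)-\sgn(t)K_1(t)+\tfrac16K_0(t).
\]
The kernel $H$ is a localized form of the kernel in the goodness-of-fit statistic of \citet{Watson}.

\begin{lemma}\label{lem:window}
If $(A,Y)$ takes finitely many values, then $\E H(Y-Y')\geq0$ and
\[
\bigl(\E[(A-A')\kappa(Y-Y')]\bigr)^2\leq4\,\E[(A-A')^2K_0(Y-Y')]\;\E H(Y-Y').
\]
\end{lemma}

\begin{proof}
Fix $a$ with $c_a:=\E\omega(Y+a)>0$, and reweight the law of $(A,Y)$ by $\omega(Y+a)/c_a$. A subscript $a$ refers to this law and its independent copies. In particular, $F_a$ is the function $F_Y$ of \eqref{eq:mid} for this law. Put
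\[
U=F_a(Y)-\Omega(Y+a),\qquad D=\Omega(Y+a)-\Omega(Y'+a).
\]
Since $D\sgn(Y-Y')=|D|$, the identities \eqref{eq:mid} give
\begin{align*}
\Cov_a(A,U)&=\tfrac14\E_a\bigl[(A-A')(\sgn(Y-Y')-2D)\bigr],\\
\Var_aA&=\tfrac12\E_a(A-A')^2,\\
\Var_aU&\leq\tfrac12\E_a\bigl[D^2-|D|+\tfrac16\bigr].
\end{align*}
Multiply each line by $c_a^2$ and integrate over $a$. Because
\[
\int\omega(Y+a)\,\omega(Y'+a)D^j\,da=K_j(Y-Y'),
\]
the right sides become $\frac14\E[(A-A')\kappa(Y-Y')]$, $\frac12\E[(A-A')^2K_0(Y-Y')]$, and $\frac12\E H(Y-Y')$. The lemma now follows from the Cauchy--Schwarz inequality
\[
\Bigl(\int c_a^2\Cov_a(A,U)\,da\Bigr)^2\leq\int c_a^2\Var_aA\,da\int c_a^2\Var_aU\,da .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Fix $\omega$; constants may now depend on it. Put
\[
\alpha=K_0(0)=\int\omega^2,\qquad\gamma=K_1'(0)=\int\omega^3,\qquad g=\sgn-\frac\kappa\alpha,\qquad L=\sigma^{1/3}.
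\]
By \eqref{eq:b}, $b=b^{(1)}+b^{(2)}$, where
\[
b^{(1)}=2\E[\eta\,g(Z/L)],\qquad b^{(2)}=\frac2\alpha\E[\eta\,\kappa(Z/L)].
\]

Step 1: the smooth part. The function $g=\sgn\cdot(1-K_0/\alpha)+2K_1/\alpha$ is odd and continuously differentiable. Its derivative is even, compactly supported, and smooth on $[0,\infty)$, with integral $2$. Thus $\Gamma=\frac12\widehat{g'}$ satisfies $|\Gamma(s)-1|\leq Cs^2$. Two integrations by parts also give $|\Gamma(s)|\leq C/(1+s^2)$. By Fourier inversion, $g(t)=\frac1\pi\int\Gamma(s)\frac{\sin(st)}s\,ds$, so
\[
b^{(1)}=\frac1\pi\int\Gamma(Ls)\frac{\Phi(s)}s\,ds .
\]
Let $\lambda=\frac1\pi\int_{-\pi}^\pi\Gamma(Ls)\varphi(s)\,ds$. From \eqref{eq:point} and Lemma~\ref{lem:freq}, we get
\begin{gather}
|\lambda-2Q|\leq CL^2Q/\sigma^2\leq CQ/L,\label{eq:lambda}\\
\|b^{(1)}-\lambda w\|\leq C\sigma\int_{|s|\leq\pi}s^2\psi\,ds+\frac C{L^2}\int_{|s|>\pi}\frac\psi{|s|^3}\,ds\leq\frac{CQ}L.\label{eq:b1}
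\end{gather}

Step 2: the local part. Let $u$ be a unit vector. We apply Lemma~\ref{lem:window} to $A=u\cdot\xi$ and $Y=T/L$, and estimate the two factors on its right side.

We have $\E[\eta_xe^{\im t\eta_x}]=\frac\im2\sin t$ and $\E[\eta_x^2e^{\im t\eta_x}]=\frac12-\sin^2(t/2)$. By independence,
\[
\E[(u\cdot\eta)^2e^{\im sZ}]=\frac12\sum_xu_x^2\varphi_x(s)-\varphi(s)\Bigl(\sum_xu_x\tan\frac{w_xs}2\Bigr)^2\leq\frac12\max_x\varphi_x(s)
\]
outside the discrete set where a tangent is undefined. Also, $\widehat{K_0}=|\widehat\omega|^2$ lies between $0$ and $\min\{1,C/s^2\}$. Fourier inversion, \eqref{eq:point}, and Lemma~\ref{lem:freq} yield
\begin{align*}
\E[(u\cdot\eta)^2K_0(Z/L)]
&\leq\frac L{4\pi}\Bigl(\int_{|s|\leq\pi}(\varphi+Cs^2\psi)\,ds+\frac C{L^2}\int_{|s|>\pi}\frac\psi{s^2}\,ds\Bigr)\\
&\leq\frac{LQ}2\Bigl(1+\frac CL\Bigr).
\end{align*}

The function $H$ is even, continuous, and compactly supported. Changing variables by $\Omega$ gives
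\[
\int H=\int_0^1\!\!\int_0^1\bigl((a-c)^2-|a-c|+\tfrac16\bigr)\,da\,dc=0,
\]
so $|\widehat H(s)|\leq Cs^2$. Moreover, $H$ is smooth on $[0,\infty)$, with right derivative $-\gamma$ at $0$. Integration by parts therefore gives $|\widehat H(s)-2\gamma/s^2|\leq C/|s|^3$. By Lemma~\ref{lem:freq},
\begin{align*}
\E H(Z/L)&=\frac L{2\pi}\int\widehat H(Ls)\varphi(s)\,ds\\
&\leq\frac{CL^3Q}{\sigma^2}+\frac{2\gamma+C/L}L\Bigl(\frac1{12}+\frac C\sigma\Bigr)Q
\leq\frac{\gamma Q}{6L}\Bigl(1+\frac CL\Bigr).
\end{align*}
Lemma~\ref{lem:window} now shows that $|u\cdot b^{(2)}|\leq(4Q/\alpha)\sqrt{\gamma/12}\,(1+C/L)$. Since $u$ is arbitrary, adding \eqref{eq:b1} gives, for every $\sigma\geq1$,
\begin{equation}\label{eq:final}
\|b-\lambda w\|\leq2Q\Bigl(\frac{\sqrt\gamma}{\alpha\sqrt3}+\frac CL\Bigr).
\end{equation}

Step 3: proof of (i). For large $\sigma$, \eqref{eq:lambda} and \eqref{eq:final} imply $\lambda>0$ and
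\[
\sin\theta\leq\frac{\|b-\lambda w\|}{\lambda\sigma}\leq\Bigl(\frac{\sqrt\gamma}{\alpha\sqrt3}+C\tau^{1/3}\Bigr)\tau .
\]
Take $\omega$ to be a sufficiently fine smoothing of the indicator of $[0,1]$. Then $\alpha$ and $\gamma$ are as close to $1$ as we wish. With $\omega$ fixed, the right side tends to $0$ with $\tau$, so $\tan\theta/\sin\theta\to1$. This proves (i).

Step 4: proof of (ii). Fix one window $\omega$. By \eqref{eq:final}, the component of $b$ orthogonal to $w$ has length at most $CQ$. Choose $x$ with $w_x=1$. Then
\[
w\cdot b\geq b_x\geq\Prob(|Z_x|<1)\geq\E\Lambda(Z_x)=\frac1{2\pi}\int\widehat\Lambda\,\varphi_x\geq\frac{4Q}{\pi^2}.
\]
Hence $\tan\theta\leq C\sigma$. This proves (ii) when $\sigma$ is bounded, and (i) with $\varepsilon=1$ covers the remaining cases.
\end{proof}

\subsection{Sharpness of the bounds}

\begin{proposition}\label{prop:sharp}
The following statements hold even within the class of linear, shock-free additive rankings.
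\begin{enumerate}
\item[(i)] The constant $5/2$ in Theorem~\ref{thm:ratio} cannot be lowered. The lower bound of that theorem is approached as $r\to1+1/k$, for every integer $k\geq1$, and as $r\to\infty$.
\item[(ii)] The bound in Theorem~\ref{thm:thirty} cannot be lowered for any $n$, and the constant $1/\sqrt3$ in Theorem~\ref{thm:limit} cannot be lowered.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Besides $x$ and $y$, take $m$ individuals of competence $1$. The variable $V$ in \eqref{eq:pair} is then a centered binomial variable with parameters $2m$ and $\frac12$. As $m\to\infty$, we have $G(t)/\Prob(V=0)\to2\lfloor t\rfloor+1$ for each noninteger $t>0$. Fix $0<\delta<1/3$ and an integer $k\geq0$. Formula \eqref{eq:pair} gives
\begin{align*}
(w_x,w_y)=(1+\delta,\,1-2\delta):&\qquad\frac{b_x}{b_y}\to\frac{6+3+1}{2+3-1}=\frac52,\\
(w_x,w_y)=(k+1-\delta,\,k+2\delta):&\qquad\frac{b_x}{b_y}\to\frac{4k+3}{4k+2}.
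\end{align*}
As $\delta\to0$, the ratio $r$ tends to $1$ in the first case. In the second case it tends to $1+1/k$ (to infinity if $k=0$), and $(3r+1)/(2r+2)$ tends to $(4k+3)/(4k+2)$. In both examples, $Z\neq0$ whenever $\eta_x\neq0$ or $\eta_y\neq0$. By \eqref{eq:b}, a small generic perturbation of $w$ therefore makes the ranking linear without changing $b_x$ or $b_y$.

(ii) Take $m\geq1$ strong individuals of competence $1$ and $k\geq1$ weak individuals of competences $\delta,\delta^2,\dots,\delta^k$, where $\delta<1/2$. Let $M$ be the sum of $\eta_x$ over the strong individuals. Put $c_m=\Prob(M=0)=\binom{2m}m4^{-m}$, and recall the binomial identity $\E|M|=mc_m$.

Since $\sgn Z=\sgn M$ when $M\neq0$, the indices of the strong individuals sum to $2\E|M|=2mc_m$. For the $j$-th weak individual $x$, we have $|Z_x|<w_x$ if $M=0$ and the first $j-1$ weak coordinates of $\eta$ vanish, and $|Z_x|>w_x$ otherwise. So $b_x=2^{1-j}c_m$. These formulas survive a small generic perturbation that makes the ranking linear.

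Let $\delta$ and the perturbation tend to $0$. Then $\tau\to m^{-1/2}$, and the component of $b$ along $w$ has length tending to $2c_m\sqrt m$. The weak coordinates become orthogonal to $w$. Hence
\[
\liminf\tan\theta\geq\frac{c_m\sqrt{\frac43(1-4^{-k})}}{2c_m\sqrt m}=\sqrt{\frac{1-4^{-k}}{3m}}.
\]
For Theorem~\ref{thm:thirty}, take $m=1$ and $k=n-1$. For Theorem~\ref{thm:limit}, let $m$ and $k$ be large.
\end{proof}

Theorem~\ref{thm:thirty} does need the absence of shocks. Take two individuals with competences $(1-\delta,2\delta)$ and shocks $1,2,\dots,p$. As $p\to\infty$, the calculation in (i) applies and gives $b_x/b_y\to3/2$. So $\theta$ can approach $\arctan(2/3)>33^\circ$.

\section{Discussion}\label{sec:discussion}

Part of the error in our theorems is unavoidable, because different competences can generate the same ranking. \citet{KurzA} uses this observation to obtain lower bounds for power indices of weighted games. Here it shows that the Borda index leaves little room for improvement.

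\begin{proposition}
Let $m\geq1$ and $n=m+1$. There is a linear ranking that is generated, without shocks, both by vectors arbitrarily close to $(1,\dots,1,0)$ and by vectors arbitrarily close to $(1,\dots,1,1)$. Hence any method that assigns a nonzero vector to each ranking has a worst-case angular error of at least $\frac12\arctan(m^{-1/2})$ on these vectors.
\end{proposition}

\begin{proof}
Let $w=(1+\delta/2,\dots,1+\delta/2^m,t)$, where $0<\delta<\min\{t,1-t\}$. Coalitions are ordered first by their number of members among the first $m$ individuals, then by the presence of the last individual, and then lexicographically. This order does not depend on $\delta$ or $t$. The two limiting vectors make the angle $\arctan(m^{-1/2})$, so the triangle inequality for angles completes the proof.
\end{proof}

With $m=1$, no method can guarantee less than $22.5^\circ$. With $m$ large, we have $\tau\sim m^{-1/2}$ for both vectors, so no method can replace $1/\sqrt3$ in Theorem~\ref{thm:limit} by a constant below $1/2$.

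We finally turn to ties. Our theorems allow them, provided that points are given by B3. \citet{SMR} favor B1, which is the only one of their four solutions that satisfies their consistency axiom. For measuring competence, the choice matters.

\begin{proposition}
Let $X=\{x,y\}$ and $(w_x,w_y)=(3,1)$. The ratio $\beta_x(v^{B1})/\beta_y(v^{B1})$ is unbounded over additive rankings with ties.
\end{proposition}

\begin{proof}
Take $k^2$ shocks equal to $0$ and $k$ distinct shocks in $(1,2)$. Under a zero shock, the B1 points of $\emptyset,\{y\},\{x\},\{x,y\}$ are $(0,\,1,\,2k+2,\,2k+3)$. Under the $j$-th smallest positive shock, they are $(1+j,\,k+1+j,\,2k+3+j,\,3k+3+j)$. Hence $\beta_x(v^{B1})=(k^2+k)(2k+2)$ and $\beta_y(v^{B1})=2k^2$. Their ratio is $(k+1)^2/k$.
\end{proof}

On the same rankings, Theorem~\ref{thm:ratio} keeps the ratio for B3 between $5/4$ and $15/2$.

\section{Conclusion}\label{sec:conclusion}

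When performance is additive and every coalition meets the same shocks, the centered Borda score does more than order the individuals. It estimates their competences up to a common factor, without knowledge of the performance scale or the shocks. We determined the sharp constants for the exaggeration of a ratio, for the angle without shocks, and for the angle when no individual dominates.

We have not determined the exact worst-case angle under arbitrary shocks; our results place it at or above $\arctan(2/3)$ and strictly below $90^\circ$. It also remains open whether some other ordinal method attains the asymptotic constant $1/2$, and what can be guaranteed when only some coalitions are observed.

\begin{thebibliography}{99}

\bibitem[Alon and Yuster(1995)]{AY}
Alon, N., Yuster, R. (1995). The 123 theorem and its extensions. \emph{Journal of Combinatorial Theory, Series A} 72, 322--331.

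\bibitem[Bennett et~al.(2020)]{BDSV}
Bennett, H., De, A., Servedio, R.A., Vlatakis-Gkaragkounis, E.-V. (2020). Reconstructing weighted voting schemes from partial information about their power indices. arXiv:2007.09599.

\bibitem[Goldstein and Wei(2019)]{GW}
Goldstein, L., Wei, X. (2019). Non-Gaussian observations in nonlinear compressed sensing via Stein discrepancies. \emph{Information and Inference} 8, 125--159.

\bibitem[Gotsman and Linial(1994)]{GL}
Gotsman, C., Linial, N. (1994). Spectral properties of threshold functions. \emph{Combinatorica} 14, 35--50.

\bibitem[Kurz(2018a)]{KurzA}
Kurz, S. (2018a). Bounds for the diameter of the weight polytope. arXiv:1808.03165.

\bibitem[Kurz(2018b)]{KurzB}
Kurz, S. (2018b). A note on limit results for the Penrose--Banzhaf index. arXiv:1808.03197.

\bibitem[Lindner and Machover(2004)]{LM}
Lindner, I., Machover, M. (2004). L.S. Penrose's limit theorem: proof of some special cases. \emph{Mathematical Social Sciences} 47, 37--49.

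\bibitem[Moretti and \"Ozt\"urk(2017)]{MO}
Moretti, S., \"Ozt\"urk, M. (2017). Some axiomatic and algorithmic perspectives on the social ranking problem. In \emph{Algorithmic Decision Theory (ADT 2017)}. Springer.

\bibitem[O'Donnell and Servedio(2011)]{OS}
O'Donnell, R., Servedio, R.A. (2011). The Chow parameters problem. \emph{SIAM Journal on Computing} 40, 165--199.

\bibitem[Ravier et~al.(2025)]{Ravier}
Ravier, A., Konieczny, S., Moretti, S., Viappiani, P. (2025). From order lifting to social ranking: retrieving individual rankings from partial lifted preferences. COMSOC 2025.

\bibitem[Suzuki(2026)]{Suzuki}
Suzuki, T. (2026). Aggregating rankings of coalitions to rank individuals. arXiv:2611.19021.

\bibitem[Suzuki, Aleandri, and Moretti(2026)]{SAM}
Suzuki, T., Aleandri, M., Moretti, S. (2026). Consistencies in social ranking. arXiv:2603.17578.

\bibitem[Suzuki, Moretti, and Ruell\'e(2026)]{SMR}
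Suzuki, T., Moretti, S., Ruell\'e, R. (2026). Consistency, unanimity, and the Borda rule in social ranking. arXiv:2605.18228.

\bibitem[Szarek(1976)]{Szarek}
Szarek, S.J. (1976). On the best constants in the Khinchin inequality. \emph{Studia Mathematica} 58, 197--208.

\bibitem[Watson(1961)]{Watson}
Watson, G.S. (1961). Goodness-of-fit tests on a circle. \emph{Biometrika} 48, 109--114.

\end{thebibliography}
\end{document}
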